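\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\density}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\support}{\operatorname{supp}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Quantum Substate Theorem by splitting a purification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Let $\rho,\sigma$ be finite dimensional quantum states with finite
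  observational divergence~$d$, and let $\eps\in(0,1)$. The Quantum
  Substate Theorem, in the form due to Jain and Nayak, provides a state
  that has fidelity at least $1-\eps$ with~$\rho$ and is dominated by
  $2^{d/\eps}\sigma/(1-\eps)$. We prove this by writing a purification
  of~$\rho$ as a sum of two vectors and discarding one of them. The
  splitting comes from the unitary equivalence of purifications, and
  the analysis consists of two uses of the Pythagorean theorem. The
  proof needs no minimax theorem, semi-definite programming duality,
  matrix geometric mean, operator monotonicity, or gentle measurement
  lemma. With one more step, it also recovers the known improvement in
  which the factor $1/(1-\eps)$ is absent.
\end{abstract}

\section{The Quantum Substate Theorem}
\label{sec-substate}

Let $\rho$ and $\sigma$ be quantum states, i.e., positive
semi-definite operators of trace one, on a Hilbert space~$\cH$. All
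spaces in this article are finite dimensional. An inequality
$\rho\preceq\kappa\sigma$ in the L\"owner order says that $\sigma$ is
a mixture in which $\rho$ occurs with weight~$1/\kappa$. A party who
holds the purifying register of~$\sigma$ can then produce~$\rho$ by a
measurement that succeeds with this probability.

An event that is rare under $\rho$, but far rarer under~$\sigma$, may
force $\kappa$ to be very large. It is therefore useful to allow a
small change in~$\rho$. We measure the change by the fidelity
$\sF(\rho,\rho')=\norm{\sqrt{\rho}\sqrt{\rho'}}_{\mathrm{tr}}^2$. The
\emph{smooth relative min-entropy} $\sS_\infty^\eps(\rho\|\sigma)$,
also called smooth max-relative entropy~\cite{Renner05,Datta09}, is
the least value of $\log_2\kappa$ for which some state $\rho'$
satisfies $\sF(\rho,\rho')\ge1-\eps$ and $\rho'\preceq\kappa\sigma$.

In their work on privacy in quantum communication, Jain,
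Radhakrishnan, and Sen~\cite{JainRS02,JainRS09} showed that this
quantity is controlled by the statistics of two-outcome measurements.

\begin{definition}[Observational divergence]
For states $\rho,\sigma$ on $\cH$,
\[
\sD(\rho\|\sigma) \quad = \quad
\sup\left\{ (\tr M\rho)\log_2\frac{\tr M\rho}{\tr M\sigma}
   \;:\; 0\preceq M\preceq\rI,\ \tr M\sigma\ne0 \right\} ,
\]
with the convention $0\log_2 0=0$.
\end{definition}

The divergence is non-negative (take $M=\rI$), and is finite exactly
when $\support(\rho)\subseteq\support(\sigma)$. It exceeds the
relative entropy by at most one~\cite{JainRS09}. Our subject is the
following version of the Quantum Substate Theorem, due to Jain and
Nayak~\cite[Theorem~1]{JainN12}.

\begin{theorem}
\label{thm-substate}
Suppose $\rho,\sigma$ are states on a finite dimensional space $\cH$
with $\support(\rho)\subseteq\support(\sigma)$. Let
$d=\sD(\rho\|\sigma)$ and $\eps\in(0,1)$. Then some state $\rho'$ on
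$\cH$ satisfies
\[
\sF(\rho,\rho') \;\ge\; 1-\eps
\qquad\text{and}\qquad
\rho' \;\preceq\; \frac{2^{d/\eps}}{1-\eps}\;\sigma .
\]
That is,
$\sS_\infty^\eps(\rho\|\sigma)\le d/\eps+\log_2\frac1{1-\eps}$.
\end{theorem}

The original proof~\cite{JainRS02,JainRS09} gives a weaker bound, and
reduces to pure~$\rho$ with the help of a minimax theorem. Jain and
Nayak construct a suitable state for each fixed measurement operator,
and then remove the dependence on the operator by a minimax theorem or
by semi-definite programming duality. Anshu, Berta, Jain, and
Tomamichel~\cite{AnshuBJT19} extend this method to other divergences.

The shortest earlier route that we know of is due to Regula, Lami, and
Datta~\cite[Theorem~5 and Section~VIII\,D]{RegulaLD25}, who sharpen a
lemma of Datta and Renner~\cite{DattaR09}; see
also~\cite[Section~3.1]{LinQZ26}. It starts from an inequality
$\rho\preceq A+B$, where $A$ is a multiple of~$\sigma$ and $B$ has
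small trace. The state $\rho'$ is proportional to $G\rho G$, where $G$
is the matrix geometric mean of $A$ and $(A+B)^{-1}$:
\[
G \quad=\quad (A+B)^{-1/2}
   \left((A+B)^{1/2}A\,(A+B)^{1/2}\right)^{1/2}(A+B)^{-1/2} .
\]
One shows that $G\preceq\rI$ by operator monotonicity, deduces a bound
on $\tr G^2\rho$ from the equation $G(A+B)G=A$, and converts it into a
bound on fidelity by a gentle measurement lemma.

We start from the same inequality, but need none of these subsequent
steps. A purification of~$\rho$ is the sum of a vector accounted for
by~$A$ and a vector accounted for by~$B$, and we keep the first. The
discarded vector is short, which gives the fidelity. It also lies in a
subspace on which $\rho$ has little weight, which gives the
normalization. This is the entire proof (Section~\ref{sec-proof}).

Several ingredients are borrowed. Taking $B$ to be the positive part
of $\rho-A$ is the standard first step of the information spectrum
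method~\cite{DattaR09}. The bound on the weight of its support is the
usual argument for the classical theorem, used also
in~\cite{JainN12}. The splitting (Lemma~\ref{lem-split}) is a form of
the Douglas factorization lemma, familiar in the study of operator
ranges~\cite{Douglas66,FillmoreW71}. A closely related use of the
equivalence of purifications, to approximate Stinespring isometries,
appears in Wang and Yang~\cite[Section~2.2]{WangY26}, who build on
earlier work cited there. Our contribution is the observation that the
splitting already yields the theorem with its exact constants, once we
keep track of where the discarded vector lies.

In Section~\ref{sec-sharper} we use the same vectors to remove the
factor $1/(1-\eps)$.

\begin{theorem}
\label{thm-sharper}
Under the hypotheses of Theorem~\ref{thm-substate},
$\sS_\infty^\eps(\rho\|\sigma)\le d/\eps$.
\end{theorem}

This bound is not new, as it follows
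from~\cite[Theorem~12]{RegulaLD25}. We include it to show that the
simpler method reaches it as well. The proof of
Theorem~\ref{thm-substate} does not depend on it.

\section{A proof based on splitting a purification}
\label{sec-proof}

Let $x$ be a vector, of any length, in the tensor product of an
ancillary space with~$\cH$. We write $[x]$ for the operator on $\cH$
obtained from $\density{x}$ by tracing out the ancilla, and say that
$x$ \emph{purifies}~$[x]$. Identity factors in tensor products of
operators are omitted. By the definition of partial trace,
$\norm{\Pi x}^2=\tr\Pi[x]$ for every orthogonal projection $\Pi$
on~$\cH$, a unitary operator on the ancilla leaves $[x]$ unchanged,
and
\[
\big[\,\ket0x+\ket1x'\,\big] \quad=\quad [x]+[x']
\]
when a qubit is added to the ancilla. Every positive semi-definite
operator on $\cH$ has a purification, provided the ancilla has
dimension at least $\dim\cH$.

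We use two textbook facts~\cite{NielsenC00}.
\begin{itemize}
\item[(i)] Two purifications of the same operator, in the same space,
  differ by a unitary operator on the ancilla. (If
  $x=\sum_i x_i\otimes\ket{i}$, the entries of $[x]$ are the inner
  products $\braket{x_j}{x_i}$, and these determine the family $(x_i)$
  up to a unitary operator.)
\item[(ii)] For unit vectors $v,v'$ in the same space,
  $\sF([v],[v'])\ge|\braket{v}{v'}|^2$. (This is the easy direction of
  the Uhlmann theorem.)
\end{itemize}

A probability distribution dominated by a sum of two non-negative
functions splits into two non-negative parts, one dominated by each
function. This fails for quantum states, but it holds for their
purifications.

\begin{lemma}
\label{lem-split}
Let $A,B\succeq0$ be operators on $\cH$, and let $\dim\cK\ge\dim\cH$.
Any $v\in\cK\otimes\cH$ with $[v]\preceq A+B$ can be written as
$v=x+y$ with $[x]\preceq A$ and $[y]\preceq B$.
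\end{lemma}

\begin{proof}
Let $a,b,c\in\cK\otimes\cH$ purify $A$, $B$, and $A+B-[v]$,
respectively. Both $\ket0v+\ket1c$ and $\ket0a+\ket1b$ purify $A+B$.
By~(i), there is a unitary operator $U$ on $\mathbb{C}^2\otimes\cK$
with
\begin{equation}
\label{eq-two}
\ket0v+\ket1c \quad=\quad U\ket0a+U\ket1b .
\end{equation}
Write $U\ket0a=\ket0x+\ket1x'$ and $U\ket1b=\ket0y+\ket1y'$. Then
$v=x+y$, while $[x]+[x']=A$ and $[y]+[y']=B$.
\end{proof}

We apply the lemma with $B$ equal to the excess of $\rho$ over
$2^{d/\eps}\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm-substate}]
Let $A=2^{d/\eps}\sigma$, let $\Pi$ project onto the span of the
eigenvectors of $\rho-A$ with positive eigenvalues, and let
$B=\Pi(\rho-A)\Pi$. Then $B\succeq0$ and $\rho\preceq A+B$. Moreover,
\begin{equation}
\label{eq-weight}
\tr B \quad\le\quad \tr\Pi\rho \quad\le\quad \eps .
\end{equation}
Only the second inequality needs an argument, and only when
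$\Pi\ne0$. In that case $\tr\Pi\rho>2^{d/\eps}\tr\Pi\sigma$, and
$\tr\Pi\sigma\ne0$ by the condition on supports. Taking $M=\Pi$ in the
definition of $d$ gives $d>(\tr\Pi\rho)\,d/\eps$, which is impossible
if $\tr\Pi\rho\ge\eps$.

Split a purification $v$ of $\rho$ as $v=x+y$ by
Lemma~\ref{lem-split}. Since $[y]\preceq B$, we have
$\norm{y}^2\le\eps$ and $(\rI-\Pi)y=0$. The latter gives
\[
\norm{x}^2 \quad\ge\quad \norm{(\rI-\Pi)x}^2
   \quad=\quad \norm{(\rI-\Pi)v}^2
   \quad=\quad 1-\tr\Pi\rho \quad\ge\quad 1-\eps .
\]
So with $v'=x/\norm{x}$, the state $\rho'=[v']=[x]/\norm{x}^2$
satisfies $\rho'\preceq A/(1-\eps)$. Finally,
$1-|\braket{v}{v'}|^2$ is the squared distance from $v$ to the line
$\mathbb{C}v'$, and this line contains~$x$. By~(ii),
\[
1-\sF(\rho,\rho') \quad\le\quad 1-|\braket{v}{v'}|^2
   \quad\le\quad \norm{v-x}^2 \quad=\quad \norm{y}^2
   \quad\le\quad \eps . \qedhere
\]
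\end{proof}

Communication protocols usually call for the theorem in terms of
purifications~\cite{JainRS09,JainN12}. The proof above has already
constructed the vector that they require.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm-substate}, and put
$\alpha=(1-\eps)2^{-d/\eps}$. If $v\in\cK\otimes\cH$ purifies $\rho$
and $\dim\cK\ge\dim\cH$, there are unit vectors
$v',w'\in\cK\otimes\cH$ such that $|\braket{v}{v'}|^2\ge1-\eps$ and
\[
\sqrt{\alpha}\;\ket0v'+\sqrt{1-\alpha}\;\ket1w'
\]
purifies $\sigma$.
\end{corollary}

\begin{proof}
Take $v'$ as above, and let $w'$ purify the state
$(\sigma-\alpha[v'])/(1-\alpha)$.
\end{proof}

Any splitting with the properties in Lemma~\ref{lem-split} works in
the proof, and one such splitting has a closed form. Restrict $\cH$ to
$\support(\sigma)$, so that $S=A+B$ is invertible, and take
$x=AS^{-1}v$ and $y=BS^{-1}v$. Then
\[
[x] \quad=\quad AS^{-1}\rho\,S^{-1}A
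    \quad\preceq\quad AS^{-1}A \quad\preceq\quad A ,
\]
where the last step is $T^2\preceq T$ for $T=S^{-1/2}AS^{-1/2}$, whose
eigenvalues lie in $[0,1]$. Likewise, $[y]\preceq B$. Thus
Theorem~\ref{thm-substate} holds with $\rho'$ proportional to
$\sigma S^{-1}\rho\,S^{-1}\sigma$.

\section{A sharper bound based on the same splitting}
\label{sec-sharper}

So far we have ignored the vector $x'$ in the proof of
Lemma~\ref{lem-split}. Retaining a suitable fraction of it gives a
proof of the following estimate from~\cite[Theorem~5]{RegulaLD25}.

\begin{lemma}[Regula, Lami, and Datta]
\label{lem-rld}
Let $\rho$ be a state and $A\succeq0$ an operator on~$\cH$. Suppose
the positive part of $\rho-A$ has trace $\delta<1$. Then some state
$\rho'$ satisfies $\sF(\rho,\rho')\ge1-\delta$ and
$\rho'\preceq A/(1-\delta)$.
\end{lemma}

\begin{proof}
Let $B$ be the positive part of $\rho-A$, let $v$ purify~$\rho$, and
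take the vectors from the proof of Lemma~\ref{lem-split}. The operator
$[c]=A+B-\rho$ is the negative part of $\rho-A$, whereas
$[y']\preceq B$. Their supports are orthogonal, so $\braket{y'}{c}=0$.
The inner product of $U\ket1b=\ket0y+\ket1y'$ with the two sides
of~\eqref{eq-two} therefore gives $\braket{y}{v}=\norm{b}^2=\delta$.
Hence $\braket{v}{x}=1-\delta$, and
\[
\norm{x}^2 \;=\; 1-2\delta+\norm{y}^2
   \quad\le\quad 1-\delta \quad\le\quad
   \tr A \;=\; \norm{x}^2+\norm{x'}^2 ,
\]
where the inequalities come from taking traces in $[y]\preceq B$ and
$\rho\preceq A+B$. So for some $t\in[0,1]$,
\[
z \quad=\quad \frac{\ket0x+t\,\ket1x'}{\sqrt{1-\delta}}
\]
is a unit vector. The state $\rho'=[z]=([x]+t^2[x'])/(1-\delta)$ is
dominated by $A/(1-\delta)$. The inner product of $z$ with the
purification $\ket0v$ of $\rho$ is $\sqrt{1-\delta}$, and~(ii) gives
the bound on fidelity.
\end{proof}

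\begin{proof}[Proof of Theorem~\ref{thm-sharper}]
Let $A=(1-\eps)2^{d/\eps}\sigma$, and let $\Pi$ project onto the
support of the positive part of $\rho-A$. Put $p=\tr\Pi\rho$, so that
this positive part has trace $\delta=p-\tr\Pi A$. If $p\le\eps$, then
$\delta\le\eps$. If $p>\eps$, then $\tr\Pi\sigma\ne0$, and the
definition of $d$ gives
$p\le2^{d/p}\tr\Pi\sigma\le2^{d/\eps}\tr\Pi\sigma$. So
$\tr\Pi A\ge(1-\eps)p$, and again $\delta\le\eps p\le\eps$.
Lemma~\ref{lem-rld} now provides a state $\rho'$ with
$\sF(\rho,\rho')\ge1-\eps$ and
$\rho'\preceq A/(1-\eps)=2^{d/\eps}\sigma$.
\end{proof}

\section{Conclusion}

The classical substate theorem is proved by removing the probability
mass on which one distribution is too large relative to the other. The
quantum theorem can be proved in the same way if we subtract a vector
from a purification instead. Non-commutativity is then handled by a
single appeal to the equivalence of purifications, and the divergence
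is evaluated on a single projection.

\end{document}
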